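# Subset Tests for Descent in the Multifacility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ linked facilities coincide, a subset of them can be moved off together with descent exactly when the resultant pull on it exceeds the weight of the links holding it. With rectilinear distance this test decides optimality. With other distances it does so only up to a factor, which is the flow-cut gap for vector-valued flows. This paper proves: (1) for $\ell_q$ distance in $p$ dimensions, with $q$ fixed and $1<q<2$, the worst factor has order $\min\{p^{1-1/q},(\log n)^{1/q}\}$; (2) for rectilinear distance and a planar graph of links, if only $N\ge n^5$ subsets chosen in advance are tested, the best worst-case factor has order $1+\log n/\log\log N$; (3) for planar graphs of links and unrestricted dimension, if $r=q/(q-1)\ge\max\{8,\ln n\}$, the worst factor for the full test has order $1+\log n/\log r$. Result (2) also gives the optimal trade-off, up to constant factors in the quality, between size and quality of congestion approximators for planar networks.

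---

The multifacility location problem is to place $n$ facilities so as to minimize a weighted sum of distances, among the facilities and from them to given points called vertices. The case $n=1$ is Fermat's problem. The objective is convex, but it has no gradient where two linked points coincide, and descent methods may stall there.

For one facility, OSTRESH [16] showed how to proceed. Some vertices are deleted while their weights are retained, and a descent step exists if the resultant of the other pulls exceeds the deleted weight. One such comparison settles whether a vertex is optimal. With several coincident facilities there is a comparison for each subset that might be moved. We ask how much these comparisons reveal, and how many of them are needed.

For rectilinear distance the comparisons decide optimality, a fact that underlies the cut method of PICARD AND RATLIFF [17]. For other distances, JUEL AND LOVE [8] gave sufficient conditions for coincidence, and DAX [5] and PLASTRIA [18] gave exact conditions. The exact conditions call for a vector-valued flow along the links, whereas the comparisons express only the corresponding cut condition. BREDIES, IGLESIAS AND WALTER [3] study a continuous counterpart of this discrepancy.

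The best general estimate of the discrepancy comes from routing. The tree decompositions of RÄCKE [19] imply that, in any norm, polynomially many cuts determine the least congestion of a flow within a factor $O(\log n)$. For $\ell_\infty$ distance, which corresponds to multicommodity flow, this order is attained (LEIGHTON AND RAO [11]). For ordinary flows, a short list of tests is a *congestion approximator*, the basic tool in the maximum flow algorithm of SHERMAN [20]. Oblivious routing cannot improve the logarithm even on planar grids (BARTAL AND LEONARDI [1]).

The present paper treats the distances between rectilinear and Euclidean, a range familiar from the road distance models of LOVE AND MORRIS [12]. Theorems 1 and 3 determine the gap for each fixed $1<q<2$, jointly in the dimension and the number of facilities. In high dimension its order is $(\log n)^{1/q}$. The exponent thus *increases* to the worst possible value as $q$ approaches the case $q=1$, in which there is no gap at all.

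Theorems 2 and 4 determine what $N\ge n^5$ tests can achieve on planar networks. In particular, polynomially many cuts give the factor $O(\log n/\log\log n)$, and no polynomial list of linear tests does better in the worst case. Theorem 5 joins the two questions by showing, for planar networks, how close $q$ must be to 1 before the gap becomes bounded. To our knowledge these results are new. Borrowed techniques are credited where they are used.

## 1. FORMALIZATION

Let $A_1,\dots,A_m\in\mathbb R^p$ be the vertices. The facilities are the nodes of a *network*: a connected simple graph $(V,E)$ with $n\ge2$ nodes and link weights $w_e>0$. The network is *planar* if this graph is planar, whatever the value of $p$. Given weights $w_{vi}\ge0$, the problem is to minimize

$$f=\sum_{v,i}w_{vi}\|P_v-A_i\|_q+\sum_{e=uv}w_e\|P_u-P_v\|_q .$$

Throughout, $1/q+1/r=1$.

Orient the links arbitrarily, and write $\Delta_ex=x_u-x_v$ for $e=uv$. For a vector or scalar function $x$ on $V$, put

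$$W(x)=\sum_e w_e\|\Delta_ex\|_q .$$

Let $\partial S$ be the set of links with exactly one end in $S$, so that $W(1_S)=w(\partial S)$.

Suppose all the facilities stand at one point, at which the first sum in $f$ is differentiable. Let $g_v$ be the negative gradient of that sum with respect to $P_v$. If $\sum_vg_v\ne0$, the facilities can all move together with descent. We therefore assume $\sum_vg_v=0$, and call $g$ a *load*. Every load arises from suitable vertices and weights, since the gradients of the norm positively span $\mathbb R^p$. For scalar $h$ and vector $x$ write

$$g(h)=\sum_vh_vg_v,\qquad g(S)=g(1_S),\qquad\langle g,x\rangle=\sum_vg_v\cdot x_v .$$

The derivative of $f$ along a displacement $x$ is $W(x)-\langle g,x\rangle$. Define

$$\rho(g)=\max_{x\ \text{nonconstant}}\frac{\langle g,x\rangle}{W(x)},\qquad c(g)=\max_{\emptyset\ne S\ne V}\frac{\|g(S)\|_r}{w(\partial S)} .$$

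The placement is optimal iff $\rho(g)\le1$. Some subset can be translated with descent iff $c(g)>1$; this is the analogue of the test in [16]. By convex duality, $\rho(g)$ is also the least value of $\max_e\|y_e\|_r/w_e$ over vector flows $y$ with net outflows $g_v$.

Always $c\le\rho$, and the inequality may be strict. For instance, take Euclidean distance and an equilateral triangle of unit circumradius. Tie one facility to each corner with weight 1, and join each pair of facilities with weight $1/2$. When all three stand at the center, no subset can move with descent. Yet sending each to its corner lowers $f$ from 3 to $3\sqrt3/2$.

The *gap* $\Gamma_q(p,n)$ is the supremum of $\rho(g)/c(g)$ over networks with at most $n$ nodes and nonzero loads in $\mathbb R^p$. It is the least number for which $c(g)\le1/\Gamma_q(p,n)$ always guarantees optimality. It is nondecreasing in $p$ and $n$.

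The following facts are standard. Superscripts denote coordinates.

**LEMMA 1.** (a) *For scalar $h$, $\|g(h)\|_r\le c(g)W(h)$.*

(b) $\rho(g)\le\|(c(g^1),\dots,c(g^p))\|_r\le p^{1/r}c(g)$. *In particular, $\rho=c$ if $q=1$.*

*Proof.* With $S_t=\{h>t\}$, we have $g(h)=\int g(S_t)\,dt$ and $W(h)=\int w(\partial S_t)\,dt$. This gives (a). Applying (a) to each coordinate,

$$\langle g,x\rangle\le\sum_ew_e\sum_jc(g^j)\,|\Delta_ex^j| .$$

Hölder's inequality and $c(g^j)\le c(g)$ give (b). ∎

Finally, a list $\mathcal H$ of nonconstant real functions on $V$ has *quality* $\alpha$ if

$$c(g)\le\alpha\max_{h\in\mathcal H}\frac{|g(h)|}{W(h)}\qquad\text{for every scalar load }g .$$

The list may depend on the network but not on the load. Up to scaling of the functions, this is Sherman's notion of an $\alpha$-congestion approximator. A list of subsets is identified with the list of their indicators. For rectilinear distance in any dimension, such a list determines $\rho(g)$ within the factor $\alpha$, since it can be applied to each coordinate.

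## 2. THE FULL SUBSET TEST

We first bound the gap independently of the dimension. The proof uses the heat flow whose conductances are the Weiszfeld weights, namely weight divided by length. The use of the entropy of this flow follows the work of GUREL-GUREVICH, NACHMIAS AND SACHDEVA [7] on electrical currents.

**THEOREM 1.** *If $1<q<2$, then*

$$\Gamma_q(p,n)\le\min\{p^{1-1/q},\,(2\ln n)^{1/q}\}.$$

*Proof.* The first bound is Lemma 1(b). For the second, assume $c(g)\le1$ and fix $x$. Choose positive lengths $\ell_e\ge\|\Delta_ex\|_q$, and put $F=\sum_ew_e\ell_e$. It suffices to prove $\langle g,x\rangle\le(2\ln n)^{1/q}F$, since $F$ can be taken arbitrarily close to $W(x)$.

Set

$$\omega_e=w_e/\ell_e,\qquad\mu_v=\sum_{e\ni v}w_e\ell_e,\qquad(\Lambda h)_v=\mu_v^{-1}\sum_{e=uv}\omega_e(h_v-h_u),$$

where the last sum runs over all links at $v$. Then $\sum_v\mu_v=2F$. The operator $\Lambda$ is self-adjoint for the inner product weighted by $\mu$, and

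$$\langle\Lambda h,h'\rangle_\mu=\sum_e\omega_e\,\Delta_eh\,\Delta_eh' .$$

For $a\in V$ and $t>0$, let $h=h^{a,t}=e^{-t\Lambda}1_a/\mu_a$. This function is positive and satisfies $\sum_v\mu_vh_v=1$. It tends to the constant $1/(2F)$ as $t\to\infty$. In the rest of this proof, an integral sign without limits means $\sum_a\mu_a\int_0^\infty dt$.

*Step 1: the entropy estimate.* Cauchy's inequality, together with $\sum_{e=uv}w_e\ell_e(h_u+h_v)=1$, gives

$$W(h)^2\le\sum_{e=uv}\omega_e\frac{(\Delta_eh)^2}{h_u+h_v}\le\frac12\sum_e\omega_e\,\Delta_eh\,\Delta_e\ln h=-\frac12\frac d{dt}\sum_v\mu_vh_v\ln h_v .$$

The middle inequality says that the logarithmic mean is at most the arithmetic mean. The last sum decreases from $\ln(1/\mu_a)$ to $\ln(1/(2F))$. Hence

$$\int W(h)^2\le\frac12\sum_a\mu_a\ln\frac{2F}{\mu_a}\le F\ln n. \tag{1}$$

*Step 2: two bounds on one operator.* For vectors $z_e\in\mathbb C^p$, define

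$$(Tz)(a,t)=\sum_ew_e(\Delta_eh^{a,t})\,z_e .$$

The triangle inequality and (1) give

$$\int\|Tz\|_1^2\le F\ln n\cdot\max_e\|z_e\|_1^2. \tag{2}$$

We also have

$$\int\|Tz\|_2^2\le\frac12\sum_ew_e\ell_e\|z_e\|_2^2\le\frac F2\max_e\|z_e\|_2^2. \tag{3}$$

It is enough to check the first inequality in (3) for real scalar $z$. Project $(\ell_ez_e)_e$ orthogonally onto the space of differences of node functions, in the inner product weighted by $\omega$. Let $(\Delta_e\phi)_e$ be the projection. Then

$$(Tz)(a,t)=\sum_e\omega_e\,\Delta_eh^{a,t}\,\Delta_e\phi=(\Lambda e^{-t\Lambda}\phi)_a. \tag{4}$$

Expansion in eigenvectors yields

$$\int|Tz|^2=\tfrac12\langle\Lambda\phi,\phi\rangle_\mu\le\tfrac12\sum_e\omega_e\ell_e^2z_e^2,$$

as required.

*Step 3: representation of the work done.* For any scalar $\phi$,

$$2\int(\Lambda e^{-t\Lambda}\phi)_a\,h^{a,t}=2\int_0^\infty\Lambda e^{-2t\Lambda}\phi\,dt=\phi-\text{constant}.$$

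Apply this to each coordinate of $x$, and use the second equality in (4). With $z_e=\Delta_ex/\ell_e$ and $\gamma(a,t)=g(h^{a,t})$, we obtain

$$\langle g,x\rangle=2\int\gamma\cdot Tz. \tag{5}$$

Here $\|z_e\|_q\le1$. Lemma 1(a) gives $\|\gamma\|_r\le W(h)$, so that $\int\|\gamma\|_r^2\le F\ln n$.

*Step 4: interpolation.* We use the Riesz–Thorin argument. For $0\le\operatorname{Re}\zeta\le1$, define coordinatewise

$$z_e(\zeta)=\operatorname{sgn}(z_e)\,|z_e|^{q(1+\zeta)/2},\qquad\gamma(\zeta)=\|\gamma\|_r\operatorname{sgn}(\gamma)\left(\frac{|\gamma|}{\|\gamma\|_r}\right)^{r(1-\zeta)/2},$$

with zero entries left at zero. Put $\Phi(\zeta)=2\int\gamma(\zeta)\cdot Tz(\zeta)$, using the bilinear dot product. The integrand is at most $pW(h)^2$ in modulus. Thus $\Phi$ is bounded and continuous on the strip, and analytic inside it.

On the line $\operatorname{Re}\zeta=0$ we have $\|z_e(\zeta)\|_2\le1$ and $\|\gamma(\zeta)\|_2=\|\gamma\|_r$. By (3), $|\Phi|\le F(2\ln n)^{1/2}$ there.

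On the line $\operatorname{Re}\zeta=1$ we have $\|z_e(\zeta)\|_1\le1$ and $\|\gamma(\zeta)\|_\infty\le\|\gamma\|_r$. By (2), $|\Phi|\le2F\ln n$ there.

At $\theta=2/q-1$, equation (5) reads $\Phi(\theta)=\langle g,x\rangle$. The three-lines theorem bounds this by $F(2\ln n)^{(1+\theta)/2}=F(2\ln n)^{1/q}$. ∎

## 3. SHORT LISTS OF SUBSETS

We now ask how many subsets must be tested. All loads in this section are scalar, and $C$ denotes an absolute constant.

We use the decomposition theorem of KLEIN, PLOTKIN AND RAO [9] in the following form (see also [10]). *There is an absolute constant $\kappa$ such that, for every planar graph with positive link lengths and shortest-path metric $d$, and every $\Delta>0$, some random partition of the nodes into sets of $d$-diameter at most $\Delta$ separates each pair $u,v$ with probability at most $\kappa\,d(u,v)/\Delta$.*

The plan is to approximate a cut in a small number of stages, so that each correction is locally described by only $k$ bits. All possible local corrections can then be listed. The centers below are chosen in the manner of METTU AND PLAXTON [13], and the partitions of varying scale resemble those of LEE AND NAOR [10].

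**LEMMA 2.** *Take a planar network, positive lengths $\ell_e$, and an integer $k\ge2$. Put $B=\lceil\ln n/\ln k\rceil$. There are a list of at most $Bn2^k$ subsets and numbers $y_e\ge0$ such that:*

(a) $\sum_ey_e\ell_e\le CB\sum_ew_e\ell_e$;

(b) *if $|g(U)|\le w(\partial U)$ for every listed $U$, then $|g(S)|\le y(\partial S)$ for every $S\subseteq V$.*

*The vector $y$ can be taken from a finite set that does not depend on $\ell$.*

*Proof.* Draw a partition as above for each $\Delta=2^i$, $i\in\mathbb Z$, using the trivial partition when $\Delta$ exceeds the diameter. Let $\mathcal P_i$ be the common refinement of those with $\Delta\ge2^i$. The $\mathcal P_i$ are nested. The cells of $\mathcal P_i$ have diameter at most $2^i$, and $\mathcal P_i$ separates $u,v$ with probability at most $2\kappa\,d(u,v)/2^i$.

*Step 1: centers.* For $1\le j<B$, let $\delta_j(v)$ be the least radius of a closed ball about $v$ containing at least $n/k^j$ nodes. Call this the *$j$-ball* of $v$. Then $\delta_j>0$ and $|\delta_j(u)-\delta_j(v)|\le d(u,v)$. Set $\delta_B=0$, so that $\delta_{j+1}\le\delta_j$ throughout.

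Scan the nodes in order of increasing $\delta_j$. Keep a node as a *$j$-center* if its $j$-ball is disjoint from those already kept. Each node $v$ can then be assigned a center within distance $2\delta_j(v)$, whose $j$-ball lies within distance $3\delta_j(v)$ of $v$.

*Step 2: blocks and pieces.* For $1\le j<B$, let $i=i_j(u)$ be the largest integer such that the cell of $u$ in $\mathcal P_i$ contains a node $v$ with $\delta_j(v)\ge2^{i+1}$. Call this cell the *$j$-block* of $u$. All its nodes have the same value of $i_j$, so the blocks partition $V$. The diameter bound and the maximality of $i$ give

$$2^{i}\le\delta_j(u)<2^{i+2}. \tag{6}$$

Choose a representative in each block, and let $\pi_j$ send the whole block to the center assigned to that representative. Then

$$d(u,\pi_ju)\le2^i+2(\delta_j(u)+2^i)\le5\delta_j(u). \tag{7}$$

The *$j$-piece* of $u$ is its cell in $\mathcal P_{i-3}$. The pieces refine the blocks. Let $i_0$ be the least integer with $2^{i_0+2}>\delta_j(u)$; it is not random. By (6), the piece of $u$ contains its cell in $\mathcal P_{i_0-3}$. Therefore

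$$\Pr\{u,v\text{ lie in different }j\text{-pieces}\}\le64\kappa\,d(u,v)/\delta_j(u). \tag{8}$$

To complete the definitions, let $\pi_0$ be a constant map, let $V$ be the only 0-piece, and let $\pi_B$ be the identity.

*Step 3: for $0\le j<B$, the map $\pi_{j+1}$ takes at most $k$ values on each $j$-piece.* For $j=0$, either $B=1$ and $n\le k$, or the 1-centers have disjoint balls of at least $n/k$ nodes each. The claim follows in both cases.

Let $j\ge1$, and let $Z\in\mathcal P_{i-3}$ be a piece of a block with index $i$. Take $v$ in that block with $\delta_j(v)\ge2^{i+1}$. Fewer than $n/k^j$ nodes lie at distance less than $2^{i+1}$ from $v$. If $j+1=B$, this already gives $|Z|\le k$.

Suppose $j+1<B$. If some $u\in Z$ has $i_{j+1}(u)\ge i-3$, then $Z$ lies in one $(j+1)$-block, and $\pi_{j+1}$ is constant on it. Otherwise $Z$ is a union of $(j+1)$-blocks, and (6) gives $\delta_{j+1}<2^{i-2}$ on $Z$. The balls of the centers in $\pi_{j+1}(Z)$ then lie within distance

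$$2^i+3\cdot2^{i-2}<2^{i+1}$$

of $v$. They are disjoint and have at least $n/k^{j+1}$ nodes each, so there are fewer than $k$ of them.

*Step 4: the list.* For each $0\le j<B$ and each $j$-piece $Z$, list all unions of the classes into which $\pi_{j+1}$ divides $Z$. This gives at most $Bn2^k$ sets. The sets $\emptyset$ and $V$ impose no condition and may be discarded.

Given $S$, write $h=1_S$ and $\phi_j=h\circ\pi_{j+1}-h\circ\pi_j$. Then

$$h=\text{constant}+\sum_j\sum_Z\phi_j1_Z .$$

Since $\pi_j$ is constant on $Z$, each $\phi_j1_Z$ is plus or minus the indicator of one of the unions above. Under the hypothesis of (b), therefore,

$$|g(S)|\le\sum_j\sum_ZW(\phi_j1_Z). \tag{9}$$

At stage $j$, a link $e=uv$ contributes to the right side of (9) the amount

$$w_e\,|h(\pi_{j+1}u)-h(\pi_{j+1}v)|$$

if $u,v$ lie in the same $j$-piece. Otherwise it contributes

$$w_e\,|h(\pi_{j+1}u)-h(\pi_ju)|+w_e\,|h(\pi_{j+1}v)-h(\pi_jv)| .$$

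Each term has the form $w_e|h(a)-h(b)|$, with $a,b$ independent of $S$. For each term, send $w_e$ units along a shortest path from $a$ to $b$. Let $y$ record the total sent over each link. The right side of (9) is at most $y(\partial S)$, which proves (b).

*Step 5: the expected length.* A term of the first kind has $d(a,b)=d(u,v)$ if $j+1=B$. If $j+1<B$, then $a=b$ unless $u,v$ lie in different $(j+1)$-pieces, and in that event (7) gives

$$d(a,b)\le d(u,v)+5\delta_{j+1}(u)+5\delta_{j+1}(v).$$

Terms of the second kind occur only when $u,v$ lie in different $j$-pieces. Their paths have lengths at most $10\delta_j(u)$ and $10\delta_j(v)$.

By (8), applied also with $u$ and $v$ exchanged, the expected total path length for one link at one stage is at most $(1+1920\kappa)\,d(u,v)$. Since $d(u,v)\le\ell_e$, some outcome satisfies (a).

Finally, $y$ is determined by the pieces, maps and paths, for which there are finitely many possibilities. ∎

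The lengths are removed by the minimax argument used in [19].

**THEOREM 2.** *If $N\ge n^5$, every planar network with $n$ nodes has a list of at most $N$ subsets of quality*

$$O\!\left(1+\frac{\ln n}{\ln\ln N}\right).$$

*Proof.* If $N\ge2^n$, list all nonempty proper subsets. Otherwise $n\ge23$. Put $k=\lfloor\log_2(N/n^4)\rfloor$. Then $k\ge4$ and $k\ge(\log_2N)/10$, so $B$ has at most the order stated.

Let $Y$ be the finite set of vectors $y$ supplied by Lemma 2 as $\ell$ varies. Some convex combination $\bar y$ of its members satisfies $\bar y\le CBw$ on every link. For otherwise a separating hyperplane would give $\ell\ge0$ with

$$\ell\cdot y>CB\,\ell\cdot w\qquad\text{for all }y\in Y.$$

A small perturbation makes $\ell$ positive, contradicting Lemma 2(a).

By Carathéodory's theorem, at most $|E|+1\le n^2$ vectors are needed in the combination. The union of their lists has at most $n^2\cdot Bn2^k\le n^42^k\le N$ members. If $|g(U)|\le w(\partial U)$ for all of them, Lemma 2(b) gives

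$$|g(S)|\le\bar y(\partial S)\le CB\,w(\partial S)$$

for every $S$. The theorem follows by scaling $g$. ∎

## 4. EXAMPLES

Two examples show that the orders in Theorems 1 and 2 cannot be improved.

In the first, the facilities are indexed by the corners of a cube, and each coordinate of the load is a product of a few signs. The profitable displacement stretches each edge of the cube in only a small fraction of the coordinates. Yet no subset with a light boundary can be correlated with many of the products.

**THEOREM 3.** *For each $1<q<2$ there is $c_q>0$ such that, for all $p\ge1$ and $n\ge2$,*

$$\Gamma_q(p,n)\ge c_q\min\{p^{1-1/q},\,(\ln n)^{1/q}\}.$$

*Proof.* Here $r>2$, and $C_q$ denotes constants depending only on $q$. Put $s=\lceil r\rceil+4$. For each integer $D\ge s$ we construct an instance with

$$n=2^D,\qquad p=\lceil D^{r-1}\rceil,\qquad\rho(g)/c(g)\ge D^{1/q}/C_q .$$

This suffices. Given $p$ and $n$, take the largest $D$ with $2^D\le n$ and $D^{r-1}\le p$, and note that $q(r-1)=r$. If that $D$ is less than $s$, use $\Gamma_q\ge1$.

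*Step 1: a sparse family.* There are $s$-element subsets $R_1,\dots,R_p$ of $\{1,\dots,D\}$ such that every set $U$ of size $u$ satisfies

$$\#\{j:R_j\subseteq U\}\le u+2^rp\,(u/D)^r. \tag{10}$$

Choose the $R_j$ independently and uniformly. The inequality is trivial for $u=0$ and for $u>D/2$. For the other values of $u$, let $k$ be the least integer exceeding its right side. The probability that it fails for some set of size $u$ is at most

$$\left(\frac{eD}u\right)^u\left(\frac{ep\,(u/D)^s}{k}\right)^k\le\left(\frac{eD}u\right)^u\left(\frac uD\right)^{4u}\le\left(\frac e8\right)^u .$$

These probabilities sum to less than 1.

*Step 2: the network and the load.* Let $V=\{-1,1\}^D$, and let $v$ be uniform on $V$. Obtain $v'$ by reversing one uniformly chosen coordinate of $v$. Obtain $v^{(\tau)}$ by reversing each coordinate independently with probability $1/(2\tau)$. Define the link weights by requiring, for all $x$,

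$$W(x)=\mathbb E\|x_v-x_{v'}\|_q+D^{-1/q}\sum_{\tau=1,2,4,\dots}\tau^{1/r}\,\mathbb E\|x_v-x_{v^{(\tau)}}\|_q. \tag{11}$$

The weights are finite, because $\Pr\{v^{(\tau)}\ne v\}\le D/(2\tau)$.

Put $\chi_j(v)=\prod_{i\in R_j}v_i$, and define

$$g_v=2^{-D}p^{-1/r}\bigl(\chi_j(v)\bigr)_{j=1}^p,\qquad x_v=p^{-1/q}\bigl(\chi_j(v)\bigr)_{j=1}^p .$$

Then $g$ is a load and $\langle g,x\rangle=1$.

If a random move changes each $\chi_j$ with probability at most $\eta$, Jensen's inequality bounds the expected change of $x$, in the $\ell_q$ norm, by $2\eta^{1/q}$. Since $1/r<1/q$,

$$W(x)\le2(s/D)^{1/q}+2D^{-1/q}\sum_\tau\tau^{1/r}\left(\frac s{2\tau}\right)^{1/q}\le C_qD^{-1/q}.$$

Thus $\rho(g)\ge D^{1/q}/C_q$. It remains to prove $c(g)\le C_q$.

*Step 3: the pull on a subset.* By taking complements, we may assume that $S$ has density $a\in(0,1/2]$. Put

$$t=\ln(1/a),\qquad\beta_j=\bigl|\mathbb E[\chi_j\mid S]\bigr| .$$

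Let $b_i$ be the fraction of points of $S$ that leave $S$ when coordinate $i$ is reversed, and let $\bar b=D^{-1}\sum_ib_i$. If $i\in R_j$, the values of $\chi_j$ at two points differing only in coordinate $i$ cancel. Hence

$$\beta_j\le b_i\qquad(i\in R_j). \tag{12}$$

We also need an estimate of the type in CHANG [4]. Suppose the sets $R_j$, $j\in K$, have linearly independent indicator vectors modulo 2. Then these $\chi_j$ are independent uniform signs. For $X=\sum_{j\in K}\mathbb E[\chi_j\mid S]\,\chi_j$, Jensen's inequality gives

$$\exp\Bigl(\sum_{j\in K}\beta_j^2\Bigr)\le\mathbb E[e^X\mid S]\le a^{-1}\,\mathbb Ee^X\le a^{-1}\exp\Bigl(\tfrac12\sum_{j\in K}\beta_j^2\Bigr).$$

Therefore $\sum_{j\in K}\beta_j^2\le2t$.

For $0<y\le1$, let $u(y)$ be the size of the union of those $R_j$ with $\beta_j\ge y$. A maximal independent subfamily has the same union, so

$$u(y)\le2st/y^2 .$$

By (12), $u(y)\le\#\{i:b_i\ge y\}$. Hence $y\,u(y)\le D\bar b$ and $\int_0^1u(y)\,dy\le D\bar b$. Now (10) yields

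$$\sum_j\beta_j^r\le\int_0^1ry^{r-1}\Bigl[u(y)+2^rp\,\bigl(u(y)/D\bigr)^r\Bigr]dy\le\frac{2rs}{r-2}\,t+r2^rp\,\bar b^{\,r}.$$

Since $p^{1/r}\ge D^{1/q}$, it follows that

$$\|g(S)\|_r=a\Bigl(p^{-1}\sum_j\beta_j^r\Bigr)^{1/r}\le C_q\,a\bigl(D^{-1/q}t^{1/r}+\bar b\bigr). \tag{13}$$

*Step 4: the weight holding a subset.* The first term of (11) contributes $2a\bar b$ to $w(\partial S)$.

For the second term we use the small-set expansion theorem for the cube (O'DONNELL [15], Section 9.5). It states that if each coordinate of a uniform point is reversed independently with probability $(1-\lambda)/2$, where $0\le\lambda\le1$, then the old and new points both lie in $S$ with probability at most $a^{2/(1+\lambda)}$.

Since $t\ge\ln2$, we can choose $\tau\in\{1,2,4,\dots\}$ with $t\le\tau<2t$. With $\lambda=1-1/\tau$, the theorem gives

$$\Pr\{v\in S,\ v^{(\tau)}\notin S\}\ge a\bigl(1-e^{-t/(2\tau)}\bigr)\ge a\bigl(1-e^{-1/4}\bigr).$$

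Consequently

$$w(\partial S)\ge2a\bar b+2\bigl(1-e^{-1/4}\bigr)\,aD^{-1/q}t^{1/r}.$$

Comparison with (13) proves $c(g)\le C_q$. ∎

The second example is the diamond network. Start with one link of weight 1, whose ends are called poles. At each of $J\ge1$ stages, replace every link by two parallel paths of two links, each new link having half the old weight. The resulting network is planar. It has $4^J$ links of weight $2^{-J}$, and at most $4^J$ nodes.

For each replaced link $Q$, let $w_Q$ be its weight and let $a_Q,b_Q$ be the two new nodes. For independent uniform signs $\varepsilon_Q$, define the scalar load

$$g^\varepsilon=\sum_Q\varepsilon_Qw_Q\,(1_{a_Q}-1_{b_Q}).$$

Each of these loads overwhelms some cut, but a test fixed in advance is unlikely to notice. Inequalities related to (14) below were used for transportation cost spaces by BAUDIER, GARTLAND AND SCHLUMPRECHT [2] and by GARTLAND AND OSTROVSKII [6]. The splitting of the random sum follows MONTGOMERY-SMITH [14].

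**LEMMA 3.** (a) *There are sets $S(\varepsilon)$ with $w(\partial S(\varepsilon))=1$ and $g^\varepsilon(S(\varepsilon))=J$. Each link belongs to $\partial S(\varepsilon)$ with probability $2^{-J}$.*

(b) *For each fixed real function $h$ and each $r\ge8$,*

$$\bigl(\mathbb E|g^\varepsilon(h)|^r\bigr)^{1/r}\le16\,(\ln r)\,W(h).$$

*Proof.* (a) Put exactly one pole in $S$, and proceed by stages. If both ends of $Q$ are on the same side, put $a_Q$ and $b_Q$ on that side. Otherwise put only $a_Q$ in $S$ when $\varepsilon_Q=1$, and only $b_Q$ when $\varepsilon_Q=-1$.

Exactly two of the four links replacing a cut link are cut, each with probability $1/2$. Thus the cut weight remains 1, and each stage adds 1 to $g^\varepsilon(S)$.

(b) Put $d_Q=w_Q(h(a_Q)-h(b_Q))$. We first show by induction on $J$ that, for $1<t\le2$,

$$(1-2^{1-t})\sum_Q|d_Q|^t\le W(h)^t. \tag{14}$$

This is trivial for $J=0$. For $J\ge1$, the network consists of four copies of the preceding one, with weights halved. Let $W'$ be the contribution to $W(h)$ of the two copies at one pole, and $W''$ that of the other two. Let $d_0$ be the coefficient belonging to the original link.

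Each copy is a union of link-disjoint paths between its ends, whose weights total $1/2$. The triangle inequality therefore gives $W',W''\ge|d_0|/2$. The function $(y+z)^t-y^t-z^t$ is nondecreasing in each nonnegative variable, so

$$W(h)^t\ge(W')^t+(W'')^t+(1-2^{1-t})|d_0|^t .$$

The first two terms are at least the sum of the $t$-th powers of the contributions of the four copies. Applying the induction hypothesis to each copy proves (14).

Choose $t$ by $1-1/t=1/\ln r$. Since $1-2^{1-t}\ge(t-1)/2$, inequality (14) gives $\|d\|_t\le2(\ln r)W(h)$.

Let $k=\lceil r\rceil$. The $k$ largest of the $|d_Q|$ sum to at most $k^{1-1/t}\|d\|_t$. The remaining ones have Euclidean norm at most $k^{1/2-1/t}\|d\|_t$. By Khintchine's inequality, the $L_r$ norm of their signed sum is at most $\sqrt r$ times this Euclidean norm. Hence

$$\Bigl(\mathbb E\Bigl|\sum_Q\varepsilon_Qd_Q\Bigr|^r\Bigr)^{1/r}\le2k^{1-1/t}\|d\|_t .$$

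Finally, $k^{1-1/t}\le(2r)^{1/\ln r}<4$. ∎

**THEOREM 4.** *There is an absolute constant $c_0>0$ with the following property. For each $n\ge4$ there is a planar network with at most $n$ nodes on which, for every $N\ge16$, the quality of any list of at most $N$ real functions is at least*

$$c_0\left(1+\frac{\ln n}{\ln\ln N}\right).$$

*Proof.* Take $J=\lfloor\log_4n\rfloor$, and apply Lemma 3(b) with $r=\max\{8,\ln N\}$. For any list $\mathcal H$ of at most $N$ functions,

$$\mathbb E\max_{h\in\mathcal H}\frac{|g^\varepsilon(h)|}{W(h)}\le16N^{1/r}\ln r\le16e\ln r .$$

But $c(g^\varepsilon)\ge J$ for every $\varepsilon$, by Lemma 3(a). The quality is therefore at least $J/(16e\ln r)$. It is also at least 1, by Lemma 1(a). ∎

Thus Theorem 2 is sharp even when arbitrary linear tests are allowed in place of subsets. The same example, combined with Theorem 2, describes the approach to rectilinear distance.

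**THEOREM 5.** *Let $n\ge4$ and $q>1$, and suppose that $r=q/(q-1)\ge\max\{8,\ln n\}$. The supremum of $\rho(g)/c(g)$, over planar networks with at most $n$ nodes and loads of all dimensions, lies between two absolute positive constant multiples of*

$$1+\frac{\ln n}{\ln r}.$$

*Proof.* Apply Theorem 2 with $N=\lceil e^{5r}\rceil\ge n^5$. The resulting list has quality $\alpha=O(1+\ln n/\ln r)$. For a vector load $g$,

$$\sum_jc(g^j)^r\le\alpha^r\sum_{S\text{ listed}}\frac{\|g(S)\|_r^r}{w(\partial S)^r}\le\alpha^rN\,c(g)^r .$$

Since $N^{1/r}\le2e^5$, Lemma 1(b) gives the upper bound.

For the lower bound, use the diamond network with $J=\lfloor\log_4n\rfloor$. Take one coordinate for each sign pattern $\varepsilon$, let $p$ be the number of patterns, and set

$$g=p^{-1/r}(g^\varepsilon)_\varepsilon,\qquad x=p^{-1/q}(1_{S(\varepsilon)})_\varepsilon .$$

Lemma 3 gives $c(g)\le16\ln r$ and $\langle g,x\rangle=J$. It also gives

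$$W(x)=4^J\cdot2^{-J}\cdot2^{-J/q}=2^{J/r}\le2 .$$

Hence $\rho(g)/c(g)\ge J/(32\ln r)$. This ratio is also at least 1. ∎

In particular, if $q-1=1/\ln n$ and the dimension is unrestricted, the gap is still at least of order $\log n/\log\log n$. Within the range of Theorem 5, the planar gap stays bounded as $n$ grows exactly when $q-1\le n^{-\Omega(1)}$.

Theorem 2 asserts that a short list exists; we have not analyzed the time needed to construct it. We also do not know whether it holds without planarity. For general networks and $N$ a sufficiently large polynomial in $n$, the best quality lies between the order $\log n/\log\log n$ of Theorem 4 and Räcke's $\log n$.
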